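# Bootstrap inference for the finite population total under general sampling designs with a small supplementary sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap theory for surveys has mostly been built one design at a time, on top of a limit theorem for that design. Many designs in use have no such theorem, and for some the sampling distribution cannot be estimated from the sample at all. In this paper, we propose a bootstrap method for every design that satisfies a Bernstein-type concentration inequality. No limit law, entropy condition or positive joint inclusion probabilities are assumed. When the sampling fraction is non-negligible, the distribution of the Horvitz–Thompson estimator can be estimated to any given accuracy by observing a few additional random units, whose number does not grow with the population size $N$. Under a stability condition, the distribution is estimable from the original sample if and only if the variance is. For small sampling fractions, a supplement of larger order than $N^{1/2}$ is enough. If concentration is weakened to a bounded design effect, the supplement required at non-negligible sampling fractions jumps to the sharp threshold $N/\log N$. The main tool is a new normal approximation for the inner product of two independent sub-Gaussian vectors.

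## 1 Introduction

The bootstrap of Efron (1979) replaces the derivation of a limit law by simulation. In survey sampling, its justification has nevertheless depended on detailed knowledge of the design. Bickel and Freedman (1984), Rao and Wu (1988) and Booth, Butler and Hall (1994) studied stratified random sampling. Wang, Kim and Peng (2019) rebuilt the population from the sample and applied the original design to it. They studied second-order accuracy under Poisson sampling, simple random sampling (SRS) and probability-proportional-to-size sampling, and suggested that the approach might extend to other designs having a limit distribution. Conti et al. (2020) proved first-order validity for designs whose Hellinger distance from rejective sampling tends to zero, building on Hájek (1964) and Berger (1998).

Many efficient designs lie outside this theory. Examples are the cube method (Deville and Tillé, 2004; Chauvet and Tillé, 2006), the local pivotal method (Grafström, Lundström and Schelin, 2012) and the rejection of unbalanced samples (Fuller, 2009). They are treated individually, often with the help of a model (Davezies, Hollard and Vergara Merino, 2024; Greene and Dasgupta, 2026). A general theory faces two obstacles. First, the limit need not be normal, even if the first two orders of inclusion probabilities are those of SRS (Chen, 2026). Second, the sample may lack the necessary information, as it does with one unit per stratum. For the variance, a classical remedy is to add a small random sample (Zinger, 1980).

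In this paper, we ask how many additional units are needed to estimate the whole sampling distribution under a general design. Let $m$ be their expected number. Our contributions are as follows.

1. Suppose that the sampling fraction is bounded away from zero. Over all designs with Bernstein-type concentration, consistent estimation is possible if and only if $m\to\infty$, however slowly. This class contains all negatively associated designs, the fast cube method and the local pivotal method, with or without an arbitrary rejection step. If quadratic forms are stable under the design, any consistent variance estimator can replace the supplement.
2. For the small sampling fractions considered by Wang, Kim and Peng (2019), $mN^{-1/2}\to\infty$ is sufficient. The supplement can therefore be a negligible part of the sample.
3. Over all designs with a bounded design effect and a non-negligible sampling fraction, consistent estimation is possible if and only if $m\log N/N\to\infty$.

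To our knowledge, no earlier method estimates the sampling distribution over classes of this generality.

Section 2 gives the setup. Sections 3, 4 and 5 present the methods and theory for the three cases. Section 6 discusses limitations, and all proofs are in Section 7.

## 2 Sampling designs and estimates

The values $y_1,\ldots,y_N$ are fixed, and $Y=\sum_i y_i$. A design is any known distribution of the vector $I\in\{0,1\}^N$ of sampling indicators. The Horvitz–Thompson estimator is $\hat Y=\sum_i y_iI_i/\pi_i$. The known numbers $\pi_i\in(0,1)$ are usually the inclusion probabilities, but they may be nominal values, as is customary after a rejection step. Put $n=\sum_i\pi_i$ and $\xi_i=I_i-\pi_i$.

Throughout, $|y_i|\le b\pi_i$ for a known $b$. With $x_i=y_i/(b\pi_i)\in[-1,1]$, the target is the distribution function $F$ of
$$T=\frac{\hat Y-Y}{b\,n^{1/2}}=n^{-1/2}\sum_{i=1}^N x_i\xi_i .$$
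Here $bn^{1/2}$ is the usual order of the standard error. Let $\varphi$ be the characteristic function of $T$ and $\iota$ the imaginary unit. All upper bounds below are uniform in $x\in[-1,1]^N$.

The supplement is a Poisson sample, independent of $I$, with indicators $R_i\sim\mathrm{Ber}(\varepsilon_i)$, where $\varepsilon_i=m\pi_i/n$ and $0<m\le n$. It is used only to estimate $F$.

Let $\xi^*$ be obtained by an independent rerun of the design on the original frame, which involves no data collection. We write $E_*$ for expectation over $\xi^*$ and $\|\cdot\|_*$ for the corresponding $L^2$ norm. As usual, the theory treats $E_*$ as exact.

The loss is
$$d(F,G)=\int\{F(z)-G(z)\}^2\,dz=\frac1{2\pi}\int\frac{|\varphi(t)-\varphi_G(t)|^2}{t^2}\,dt .$$
It is at least the cube of the Lévy distance. Our methods first produce an estimator $\hat\varphi$ of $\varphi$. To *invert $\hat\varphi$ at level $\tau$* means to choose a distribution $\hat F$ that minimizes
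$$\mathcal E(G)=\int_{-\tau}^{\tau}t^{-2}|\hat\varphi(t)-\varphi_G(t)|^2\,dt$$
to within $1/\tau$ among distributions with a finite mean. This is a convex problem. The triangle inequality on $[-\tau,\tau]$ and the trivial bound outside it give
$$d(\hat F,F)\le (2\pi)^{-1}\{4\mathcal E(F)+10/\tau\}\le \mathcal E(F)+2/\tau. \tag{1}$$

A bound $E\,d(\hat F,F)\le\delta$ yields confidence intervals. Let $\hat z_p$ be the $p$-quantile of $\hat F$. The Lévy distance is less than $\delta^{1/4}$ with probability at least $1-\delta^{1/4}$. Comparing the quantiles of $\hat F$ and $F$ on this event shows that
$$\big[\hat Y-bn^{1/2}(\hat z_{1-\alpha/2}+\delta^{1/4}),\ \hat Y-bn^{1/2}(\hat z_{\alpha/2}-\delta^{1/4})\big]$$
covers $Y$ with probability at least $1-\alpha-3\delta^{1/4}$. If $\delta\to0$ and $F$ has a continuous limit, normal or not, the coverage tends to $1-\alpha$.

## 3 Bootstrap method for non-negligible sampling fractions

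Let $h_1,\ldots,h_L$ be real orthonormal functions of $\xi^*$, and let $\Pi f=\sum_l E_*(h_lf)h_l$. For $\gamma\in(0,1)$, call $\Pi$ a *$\gamma$-smoother* if
$$\|(1-\Pi)(\xi^{*\top}Q\xi^*)\|_*^2\le\gamma N\|Q\|_F^2\quad\text{for every matrix }Q, \tag{2}$$
where $\|\cdot\|_F$ is the Frobenius norm. One choice is always available. The *spectral smoother* uses the eigenfunctions of the kernel $N^{-1}\langle\xi^*,\xi^{*\prime}\rangle^2$, the squared overlap of two reruns, whose eigenvalues exceed $\gamma$.

We propose the following method.

**Step 1.** Form two bootstrap populations on the original frame, with values $x_iI_i/\pi_i$ and $x_iR_i/\varepsilon_i$. For each rerun of the design, compute
$$A^*=n^{-1/2}\sum_i \frac{x_iI_i}{\pi_i}\xi_i^*,\qquad B^*=n^{-1/2}\sum_i \frac{x_iR_i}{\varepsilon_i}\xi_i^* .$$

**Step 2.** Put $\hat q_l=E_*(h_lA^*B^*)$ and $\hat s=\Pi(A^{*2})-\sum_l\hat q_lh_l$.

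**Step 3.** Invert
$$\hat\varphi(t)=E_*\exp(\iota tA^*+t^2[\hat s]/2)$$
at level $\tau$. Here $[\cdot]$ denotes truncation to $[0,4K]$, with $K$ specified below.

To explain the steps, write $A^*=T^*+W$, where $T^*=n^{-1/2}\sum_ix_i\xi_i^*$. The unobserved variable $T^*$ has exactly the distribution $F$. The error $W$ is a weighted overlap of the actual sample and the rerun, and it is not small. We will show that it behaves like conditionally normal noise, even when $T^*$ is far from normal.

Step 2 estimates the variance of this noise. Step 3 removes the noise by deconvolution, as in Stefanski and Carroll (1990). The supplement enters only through the estimates $\hat q_l$ of the quadratic forms
$$q_l=E_*(h_lT^{*2}),\qquad l=1,\ldots,L .$$

We use the following conditions.

**(C1)** There is a constant $\Lambda\ge1$ such that, whenever $\max_i|a_i|\le1/\Lambda$,
$$E\exp\Big(\sum_ia_i\xi_i\Big)\le\Lambda\exp\Big(\Lambda\sum_i\pi_ia_i^2\Big).$$

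**(C2)** There is a constant $c>0$ such that $\pi_i\ge c$ for all $i$.

Set $K=\Lambda c^{-3}$. Condition (C1) is the moment bound behind Bernstein's inequality. The next lemma records, by standard arguments, how widely it holds.

**Lemma 3.1.**

(a) A negatively associated design with inclusion probabilities $\pi_i$ satisfies (C1) with $\Lambda=2$.

(b) Suppose that $I$ is the final value of a finite martingale in $[0,1]^N$ that starts at $(\pi_i)$ and changes at most $p$ coordinates at each step. Then (C1) holds with $\Lambda=4p$.

(c) Condition (C1) is preserved by mixing designs with the same $\pi_i$ and $\Lambda$. After conditioning on an event of probability $\rho$, it holds with $\Lambda/\rho$.

Part (a) covers Poisson sampling, SRS, rejective and Sampford sampling (Brändén and Jonasson, 2012), and their stratified versions with any allocation. Part (b) covers the local pivotal method. It also covers the fast cube method with $p-1$ arbitrary balancing variables, in any order of the units, including an adaptive one. Part (c) permits any acceptance rule, so the class contains designs with non-normal limits.

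In what follows, $C$ denotes constants depending only on $\Lambda$ and $c$, or on $K$. Constants $C_\tau$ may also depend on $\tau$, and constants $C'$ may also depend on $\tau$, $\gamma$ and $L$.

**Lemma 3.2.** Let $U$ and $\xi^*$ be independent random vectors in $\mathbb R^N$ with $\|U\|^2\le KN$ and $\|\xi^*\|^2\le N$. Suppose that each satisfies $E e^{\langle a,\cdot\rangle}\le Ke^{K\|a\|^2}$ for all $a$. Let $\Pi$ be a $\gamma$-smoother of rank at most $L$, and put
$$W=N^{-1/2}\langle U,\xi^*\rangle,\qquad s=\Pi(W^2).$$
Let $\omega(\xi^*,z)$ be a complex function that is bounded by 1 and 1-Lipschitz in $z\in[0,4K]$. Then, for $|t|\le\tau$,
$$E\Big|E_*\big\{\omega(\xi^*,[s])\,(e^{\iota tW}-e^{-t^2[s]/2})\big\}\Big|\le|t|\,(C_\tau\gamma^{1/4}+C'N^{-1/4}).$$

Lemma 3.2 says that the inner product of two independent sub-Gaussian vectors is approximately a scale mixture of normals. For Gaussian $U$, this is the projection phenomenon of Diaconis and Freedman (1984). Jiang, Lee and Vempala (2020) studied pairs of log-concave vectors. Here both vectors may be discrete and strongly dependent. Our proof shows that a gradient is nearly affine given an observation that carries little information. This idea is related to the low-complexity gradients of Eldan (2018).

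**Theorem 3.1.** Suppose that (C1) and (C2) hold, and that $\Pi$ is a $\gamma$-smoother of rank at most $L$. If any estimator $\hat q$ of $q=(q_1,\ldots,q_L)$ is used in Step 2, then
$$E\,d(\hat F,F)\le 2/\tau+C_\tau\big(\gamma^{1/4}+E\|\hat q-q\|\big)+C'N^{-1/4}.$$

Theorem 3.1 reduces the estimation of $F$ to that of finitely many quadratic forms. Our main result follows.

**Theorem 3.2.**

(a) For every $\delta>0$, there are $\tau$, $\gamma$, $m$ and $N_0$, depending only on $\delta$, $\Lambda$ and $c$, with the following property. For every $N\ge N_0$ and every design satisfying (C1) and (C2), Steps 1–3 with the spectral smoother give
$$\sup_x E\,d(\hat F,F)\le\delta .$$

(b) Let one unit be drawn at random from each of $N/2$ strata of size two, and let $m$ be a fixed integer. Every estimator that observes at most $m$ further units, even adaptively, satisfies
$$\liminf_{N\to\infty}\sup_xE\,d(\hat F,F)\ge c_02^{-m}$$
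for an absolute constant $c_0>0$.

The supplement can be dispensed with when a variance estimator is available and quadratic forms are stable in the following sense.

**(C3)** There is a sequence $\gamma_N\to0$ such that $\operatorname{var}(\xi^\top Q\xi)\le\gamma_NN\|Q\|_F^2$ for every $Q$.

For example, (C3) holds with $\gamma_N=O(N^{-1})$ for independent strata of bounded size. It is preserved by any rejection step whose acceptance probability is bounded away from zero.

**Corollary 3.1.** Suppose that (C1)–(C3) hold. Then $F$ can be estimated from the original sample, consistently and uniformly in $x$, if and only if $E(T^2)$ can. If $\hat q$ is such an estimator of $E(T^2)$, it suffices to invert
$$\hat\varphi(t)=\exp\{t^2[E_*(A^{*2})-\hat q]/2\}\,E_*e^{\iota tA^*}$$
at a level tending to infinity slowly enough.

## 4 Bootstrap method for small sampling fractions

When $n/N\to0$, the variance of $W$ can be of order $N/n$, and we use the supplement more heavily.

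**Step 1.** For each rerun of the design, compute $a_i^*=tn^{-1/2}x_i\xi_i^*$ for the units in the supplement.

**Step 2.** Put
$$\hat\varphi(t)=E_*\prod_{i:R_i=1}\Big\{1+\frac{e^{\iota a_i^*}-1}{\varepsilon_i}\Big\}. \tag{3}$$

**Step 3.** Invert $\hat\varphi$ at level $\tau$.

By the independence of the $R_i$, (3) is exactly unbiased for $\varphi(t)$ under every design. Inverse-probability weighting of a product is an old device, and it can have a very large variance (Goodman, 1949). Here the variance is controlled by averaging over reruns, because two reruns are nearly orthogonal.

**(C4)** $\pi_i\ge N^{-1/2}$ for all $i$.

**Theorem 4.1.** Suppose that (C1) and (C4) hold, and take $\tau^2=m/(9\Lambda N^{1/2})$. Then
$$\sup_xE\,d(\hat F,F)\le CN^{1/4}m^{-1/2},$$
where $C$ depends only on $\Lambda$.

Wang, Kim and Peng (2019) assume that $\pi_i\asymp n/N$ and $n\asymp N^\alpha$ with $\alpha>1/2$. In that range, (C4) holds for large $N$, and we can choose $N^{1/2}\ll m\ll n$. Thus every design satisfying (C1) can be bootstrapped with a negligible increase in sample size.

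Their moment condition $N^{-1}\sum_iy_i^8=O(1)$ can also replace boundedness. Indeed, (C1) gives
$$E\Big(\sum_ia_i\xi_i\Big)^2\le C\Big(\sum_i\pi_ia_i^2+\max_ia_i^2\Big).$$
With $b=N/n$, truncating the $x_i$ at $\pm B$ therefore changes $T$ by $O(B^{-3}+N^{1/8}n^{-1/2})$ in $L^2$. Letting $B\to\infty$ slowly gives consistency in the Lévy distance, both here and in Section 3.

## 5 Bootstrap method without concentration

We now replace (C1) by a bound on the design effect.

**(C5)** $E(\sum_ia_i\xi_i)^2\le\Lambda\sum_i\pi_ia_i^2$ for all $a$.

This allows designs with only $O(N)$ possible samples. The method of Section 4 still applies, but it needs a much larger supplement.

**Theorem 5.1.** Suppose that (C2) and (C5) hold. Invert (3) with $\tau^2=cm\log N/(8N)$. Then
$$\sup_xE\,d(\hat F,F)\le C\Big(\frac N{m\log N}\Big)^{1/2}.$$

The next theorem shows that no method has a lower threshold.

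**Theorem 5.2.** Let $N\ge4$ be a power of two. There is a design with fixed sample size $N/2$ that satisfies (C5) with $\Lambda=1$, has the inclusion probabilities of SRS up to order three, and has the following property. For every $A>0$, there is $c_A>0$ such that any estimator observing at most $AN/\log N$ further units, even adaptively, satisfies
$$\liminf_{N\to\infty}\sup_xE\,d(\hat F,F)\ge c_A .$$

The construction prescribes the possible sample totals and solves for the population, as does Chen (2026). Hiding structure behind a Hadamard transform follows Aaronson and Ambainis (2018). The order $N/\log N$ also arises, for a different problem, in Valiant and Valiant (2011).

## 6 Conclusion

We have shown that a limit theorem for the design is not a prerequisite for bootstrap inference. At non-negligible sampling fractions, concentration and a bounded number of additional units give any fixed accuracy. Without concentration, the threshold is $N/\log N$.

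The results have limitations. They are first-order statements on the scale $bn^{1/2}$, and they do not cover ordered systematic sampling, whose design effect is unbounded. The constants in Theorem 3.2 are large, and we have not studied finite-sample performance. Direct simulation of (3) is expensive when $m/N$ is small. Finally, we do not know whether $N^{1/2}$ in Theorem 4.1 can be reduced.

## 7 Supplement

### 7.1 Proofs for Section 3

**Proof of Lemma 3.1.** For (a), note that $Ee^{z\xi_i}\le e^{\pi_iz^2}$ for $|z|\le1$. Separate the positive and negative $a_i$ by the Cauchy–Schwarz inequality, and apply negative association to each group. Part (c) is immediate.

For (b), denote the martingale by $\pi(j)$, and put
$$S_j=\sum_ia_i\{\pi_i(j)-\pi_i\}+\Lambda\sum_ia_i^2\pi_i(j)\{1-\pi_i(j)\}.$$
With $\Delta=\pi(j+1)-\pi(j)$, we have $S_{j+1}-S_j=X-\Lambda\sum_ia_i^2\Delta_i^2$, where
$$X=\sum_i\big(a_i+\Lambda a_i^2\{1-2\pi_i(j)\}\big)\Delta_i$$
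has conditional mean zero. Its coefficients are at most $2|a_i|$ in modulus, so $|X|\le1/2$ and $X^2\le\Lambda\sum_ia_i^2\Delta_i^2$. Since $e^{X-X^2}\le1+X$, the process $e^{S_j}$ is a supermartingale. This gives (C1). ∎

We next work under the assumptions of Lemma 3.2. Write $V=\xi^*$ and $u=N^{-1/2}U$, and let $V'$ be an independent copy of $V$. For a complex function $f$ of $V$, put $Q(f)=E_*(fVV^\top)$.

The exponential bound gives $E|\langle a,V\rangle|^p\le C\|a\|^p$ for $p\le4$, and likewise for $U$. Consequently, for $p\le 4$,
$$E|\langle V,V'\rangle|^p\le CN^{p/2},\qquad\|E_*(fV)\|\le C\|f\|_*,\qquad\|Q(f)\|_{\rm op}\le C\|f\|_* . \tag{A.1}$$
By duality, (2) is equivalent to
$$\|Q(f-\Pi f)\|_F^2\le\gamma N\|f\|_*^2\quad\text{for all }f. \tag{A.2}$$

The following lemma combines standard arguments of Hsu, Kakade and Zhang (2012) and Russo and Zou (2016). We write $\mathcal I$ for mutual information.

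**Lemma 7.1.** Let $G=G(Z)$ be a positive semidefinite matrix with $\|G\|_{\rm op}\le\lambda$, where $Z$ is any random element. Then
$$E(U^\top GU)\le4K\,E(\operatorname{tr}G)+8K\lambda\{\mathcal I(U;Z)+\log K\}.$$

**Proof.** By scaling, take $\lambda=1$. For fixed $G$ and an independent standard normal vector $g$,
$$Ee^{U^\top GU/(8K)}=Ee^{\langle G^{1/2}g,U\rangle/(2\sqrt K)}\le K\,Ee^{g^\top Gg/4}\le Ke^{\operatorname{tr}G/2}.$$
The Donsker–Varadhan inequality states that $E_Pf\le\mathrm{KL}(P\|P')+\log E_{P'}e^f$. Apply it with $P$ the joint law of $(U,Z)$, $P'$ the product of its marginals, and $f=U^\top GU/(8K)-\operatorname{tr}G/2$. ∎

**Lemma 7.2.** Let $J$ be a function of $U$ taking at most $C'$ values. Let $\chi$ be a function of $(V,J)$ with $|\chi|\le1$. For $|r|\le\tau$,
$$E\big|E_*\{\chi e^{\iota rW}(W-\iota rs)\}\big|\le C_\tau\gamma^{1/4}+C'N^{-1/4}.$$

**Proof.** Put $f=\chi e^{\iota rW}$ and
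$$w=E_*(fV)-\iota rQ(\Pi f)u .$$
Since $\Pi$ is self-adjoint, the quantity inside the modulus is $w^\top u$. By (A.1), $\|w\|\le C_\tau$. We show that $w$ lies close to a subspace that is nearly orthogonal to $u$.

*A noisy copy of $U$.* Let $\eta=\gamma^{1/2}$ and $\tilde U=U+\eta^{-1/2}g$, where $g$ is an independent standard normal vector. Comparing the conditional law of $\tilde U$ with the law of $\eta^{-1/2}g$ gives
$$\mathcal I\{U;(\tilde U,J)\}\le\eta KN/2+C'. \tag{A.3}$$
Define
$$Z=rN^{-1/2}\langle\tilde U-U,V\rangle,\qquad v=\frac{r^2\|V\|^2}{\eta N},\qquad M=e^{\iota Z+v/2},\qquad M_1=(1-\iota Z-v)M.$$
Primes denote the same quantities with $V'$ in place of $V$ and the same $g$. Put $\rho=r^2\langle V,V'\rangle/(\eta N)$, so that $|\rho|\le\tau^2/\eta$.

For $M(\theta)=e^{\iota\theta Z+\theta^2v/2}$, integration over $g$ gives $E_gM(\theta)=1$ and $E_g\{M(\theta)\overline{M'(\theta')}\}=e^{\theta\theta'\rho}$. Since $M_1=(1-\partial_\theta)M(\theta)|_{\theta=1}$, it follows that
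$$E_g\{(M-1)\overline{(M'-1)}\}=e^\rho-1,\qquad E_g\{(M_1-1)\overline{(M_1'-1)}\}=e^\rho(1-\rho+\rho^2)-1 .$$
These expressions are at most $C'|\rho|$ and $C'\rho^2$ in modulus, respectively.

The function $f$ does not depend on $g$. Writing each squared norm as an expectation over $(V,V')$ and using (A.1), we obtain
$$\begin{aligned}
E_g\|E_*\{f(M_1-1)V\}\|^2&\le C'N^{-2}E|\langle V,V'\rangle|^3\le C'N^{-1/2},\\
E_g\|Q\{f(M-1)\}\|_F^2&\le C'N^{-1}E|\langle V,V'\rangle|^3\le C'N^{1/2},\\
E_g\|\Pi\{f(M-1)\}\|_*^2&\le C'N^{-1}\sum_lE|h_l(V)h_l(V')\langle V,V'\rangle|\le C'N^{-1/2}.
\end{aligned}\tag{A.4}$$

*An affine representation of $w$.* The product
$$fM=\chi\exp(\iota rN^{-1/2}\langle\tilde U,V\rangle+v/2)$$
depends on $U$ only through $(\tilde U,J)$. Hence
$$\beta=E_*\{fM(1-v-\iota rN^{-1/2}\langle\tilde U,V\rangle)V\},\qquad D=Q\{(1-\Pi)(fM)\}$$
are functions of $(\tilde U,J)$. As $Z=rN^{-1/2}\langle\tilde U,V\rangle-rW$, we have $E_*(fM_1V)=\beta+\iota rQ(fM)u$. Therefore
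$$w=\beta+\iota rDu+e,\qquad e=-E_*\{f(M_1-1)V\}+\iota rQ\big(\Pi\{f(M-1)\}\big)u .$$
By (A.1) and (A.4), $E\|e\|\le C'N^{-1/4}$. Moreover,
$$D=Q(f-\Pi f)+Q\{f(M-1)\}-Q\big(\Pi\{f(M-1)\}\big).$$
Apply (A.2) to the first term and (A.4) to the other two, using (A.1) and $\|\cdot\|_F^2\le N\|\cdot\|_{\rm op}^2$ for the last. This gives
$$E\|D\|_F^2\le2\gamma N+C'N^{1/2}. \tag{A.5}$$

*The subspace.* Take $\beta$ and the left singular vectors of $D$ whose singular values exceed $\gamma^{1/4}$. Let $P$ be the orthogonal projection onto the span of their real and imaginary parts. Then $P$ is a function of $(\tilde U,J)$, and
$$(1-P)\beta=0,\qquad\|(1-P)D\|_{\rm op}\le\gamma^{1/4},\qquad\operatorname{tr}P\le2+2\gamma^{-1/2}\|D\|_F^2 .$$
Lemma 7.1, (A.3) and (A.5) yield $E\|Pu\|^2\le C\gamma^{1/2}+C'N^{-1/2}$. Finally,
$$|w^\top u|\le\|w\|\,\|Pu\|+\|(1-P)w\|\,\|u\|\le C_\tau(\|Pu\|+\gamma^{1/4}+\|e\|).$$
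Taking expectations completes the proof. ∎

**Proof of Lemma 3.2.** We have $\|s\|_*\le\|W^2\|_*\le C$, so $s$ lies in a fixed ball in the range of $\Pi$. Choose a $\gamma$-net of this ball with at most $(C/\gamma)^L$ points. Let $s_J$ be a point of the net nearest to $s$. Then $J$ is a function of $U$, and $\mathcal I(U;J)\le C'$.

We first show that truncation has little effect:
$$EE_*|s-[s]|\le C\gamma^{1/2}+C'/N. \tag{A.6}$$
Let $\chi\in[0,1]$ be a function of $(V,J)$. Then
$$E_*(\chi s)=u^\top Q(\chi)u-u^\top Q(\chi-\Pi\chi)u .$$
The matrix $Q(\chi)$ is positive semidefinite, with trace at most $NE_*\chi$. By (A.2), the matrix absolute value of $Q(\chi-\Pi\chi)$ has trace at most $\gamma^{1/2}N$. Both have operator norm at most $C$. Lemma 7.1 therefore gives
$$EE_*\{\chi(s-4K)\}\le4K\gamma^{1/2}+C'/N,\qquad -EE_*(\chi s)\le4K\gamma^{1/2}+C'/N. \tag{A.7}$$
Let $\psi(z)=\min(1,\gamma^{-1/2}z_+)$, so that $z_+\le\gamma^{1/2}+z\psi(z)$. Use this inequality with $z=s-4K$ and with $z=-s$. Replacing $s$ by $s_J$ inside $\psi$ changes the $E_*$-expectation by at most $C\gamma^{1/2}$, by the Cauchy–Schwarz inequality. Now (A.7) gives (A.6).

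Next, we use the identity
$$e^{\iota tW}-e^{-t^2[s]/2}=\iota\int_0^te^{(r^2-t^2)[s]/2}e^{\iota rW}(W-\iota r[s])\,dr .$$
Multiply by $\omega(V,[s])$ and apply $E_*$. In the last factor, replace $[s]$ by $s$, using (A.6). In the other factors, replace $[s]$ by $[s_J]$, at a cost of at most $C_\tau\gamma$ for each $r$. Lemma 7.2 then applies with $\chi=\omega(V,[s_J])e^{(r^2-t^2)[s_J]/2}$, and integration over $r$ finishes the proof. ∎

**Proof of Theorem 3.1.** The coordinates with $|a_i|>1/\Lambda$ contribute at most the sum of their $\Lambda a_i^2$ to $\langle a,\xi\rangle$. Thus (C1) implies $Ee^{\langle a,\xi\rangle}\le\Lambda e^{\Lambda\|a\|^2}$ for all $a$.

Put $U_i=(N/n)^{1/2}x_i\xi_i/\pi_i$. By (C2), the factor multiplying $\xi_i$ is at most $c^{-3/2}$ in modulus. Hence Lemma 3.2 applies with $K=\Lambda c^{-3}$, and $A^*=T^*+W$. Taking $\omega$ proportional to $e^{\iota tT^*+t^2z/2}$ gives
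$$E\big|E_*e^{\iota tA^*+t^2[s]/2}-\varphi(t)\big|\le|t|(C_\tau\gamma^{1/4}+C'N^{-1/4}).$$
Furthermore,
$$\hat s-s=2\Pi(T^*W)-\sum_l(\hat q_l-q_l)h_l,$$
and (A.1), with the second moment bound for $U$, gives
$$E\|\Pi(T^*W)\|_*^2=(nN)^{-1}\sum_lE\{x^\top Q(h_l)U\}^2\le CL/N .$$
Replacing $s$ by $\hat s$ changes the estimator by at most $C_\tau|t|\,\|\hat s-s\|_*$. Thus, for $|t|\le\tau$,
$$E|\hat\varphi(t)-\varphi(t)|\le|t|\{C_\tau(\gamma^{1/4}+E\|\hat q-q\|)+C'N^{-1/4}\}.$$
Since $E_*|A^*|+E_*|T^*|\le C$, we also always have $|\hat\varphi(t)-\varphi(t)|\le C_\tau|t|$. Multiplying the two bounds controls $E\,\mathcal E(F)$, and (1) completes the proof. ∎

Both lower bounds use the following standard testing argument. Suppose that two priors each put mass at least $1-\beta$ on their respective classes of populations. Suppose also that $d\ge\kappa$ between the sampling distributions of any two populations from different classes. Let $\Delta$ be the total variation distance between the two laws of the data. Since $d^{1/2}$ is a metric, choosing the class nearer to $\hat F$ defines a test, and
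$$\sup_xE\,d(\hat F,F)\ge\kappa(1-\Delta-2\beta)/8. \tag{A.8}$$

**Proof of Theorem 3.2.** (a) Let $\mathcal K$ be the operator with kernel $N^{-1}\langle V,V'\rangle^2$. Then $\|Q(f)\|_F^2=NE_*(\bar f\,\mathcal Kf)$, so the spectral smoother satisfies (A.2). By (A.1), the squared eigenvalues of $\mathcal K$ sum to at most $C$. Hence $L\le C\gamma^{-2}$.

Let $\hat x_i=x_iI_i/\pi_i$ and $\tilde x_i=x_iR_i/\varepsilon_i$. Then
$$n(\hat q_l-q_l)=(\hat x-x)^\top Q(h_l)x+\hat x^\top Q(h_l)(\tilde x-x).$$
The first term has second moment at most $CN$. Given $I$, the second has mean zero and variance at most
$$\|Q(h_l)\hat x\|^2\max_i\varepsilon_i^{-1}\le CN^2/m .$$
Hence $E\|\hat q-q\|^2\le C/(\gamma^2m)$. In Theorem 3.1, choose $\tau$, $\gamma$, $m$ and $N_0$ in this order.

(b) Independently across strata, give the two units uniform random signs. Let the signs agree with probability $3/4$ under one prior and $1/4$ under the other. In prior probability, $F$ converges to $N(0,1/4)$ and $N(0,3/4)$, respectively.

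Under both priors, the sampled values are independent uniform signs, independent of the agreement indicators. Each further unit reveals one new agreement indicator. Thus $\Delta\le1-2^{-m}$, and (A.8) applies with $\beta\to0$ and an absolute constant $\kappa$. ∎

**Proof of Corollary 3.1.** Under (C3), the projection onto the constants is a $\gamma$-smoother for each fixed $\gamma$ and all large $N$. Here $L=1$ and $q=E(T^2)\le C$. After truncation to a bounded interval, a uniformly consistent estimator of $q$ is uniformly consistent in $L^1$. Since $E_*(A^{*2})\le C$, a sufficiently wide truncation leaves $[\hat s]$ unchanged. Theorem 3.1 and a diagonal choice of $\tau$ give sufficiency.

Conversely, $\min(z^2,B)$ is Lipschitz and of bounded variation. Its integral under a consistent $\hat F$ therefore estimates $E\min(T^2,B)$ consistently. Since $E(T^4)\le C$, we may let $B\to\infty$ slowly. ∎

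### 7.2 Proofs for Sections 4 and 5

Let $\xi$ and $\xi'$ be independent reruns, and put $a_i=tn^{-1/2}x_i\xi_i$ and $a_i'=tn^{-1/2}x_i\xi_i'$. Integrating over the supplement in (3), one unit at a time, gives
$$E|\hat\varphi(t)-\varphi(t)|^2=E\Big[e^{\iota\sum_i(a_i-a_i')}\Big\{\prod_i(1+u_i)-1\Big\}\Big],$$
where
$$u_i=(\varepsilon_i^{-1}-1)(1-e^{-\iota a_i})(1-e^{\iota a_i'}),\qquad|u_i|\le\frac{t^2|\xi_i\xi_i'|}{m\pi_i}.$$
If all $|u_i|\le1/2$, then $|\log(1+u_i)-u_i|\le|u_i|^2$, and so
$$E|\hat\varphi(t)-\varphi(t)|^2\le E(e^S-1),\qquad S=\Big|\sum_iu_i\Big|+\sum_i|u_i|^2. \tag{A.9}$$

Since $\xi_i$ takes two values, $1-e^{-\iota a_i}$ is affine in $\xi_i$. Its slope has modulus at most $|t|n^{-1/2}$. Its intercept is its mean under $\mathrm{Ber}(\pi_i)$, and has modulus at most $t^2\pi_i/(2n)$. It follows that
$$\sum_iu_i=\alpha_0+\sum_i(\alpha_i\xi_i+\alpha_i'\xi_i')+\sum_i\beta_i\xi_i\xi_i', \tag{A.10}$$
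with
$$|\alpha_0|\le\frac{t^4}{4m},\qquad|\alpha_i|,|\alpha_i'|\le\frac{|t|^3}{2mn^{1/2}},\qquad|\beta_i|\le\frac{t^2}{m\pi_i}.$$

**Proof of Theorem 4.1.** Call an expression of the form (A.10) *admissible* if its coefficients are real and satisfy
$$|\alpha_0|\le1,\qquad|\alpha_i|,|\alpha_i'|\le n^{-1/2},\qquad|\beta_i|\le(\pi_iN^{1/2})^{-1}.$$
We claim that every admissible $X$ satisfies $Ee^{|X|/(3\Lambda)}\le C$.

By (C1), each linear part divided by $\Lambda$ has a bounded exponential moment. For the bilinear part, (C4) gives $|\beta_i|\le1$. Applying (C1) conditionally on $\xi'$, we obtain
$$E\exp\Big(\Lambda^{-1}\sum_i\beta_i\xi_i\xi_i'\Big)\le\Lambda\,E\exp\Big(\Lambda^{-1}\sum_i\frac{\xi_i'^2}{\pi_iN}\Big).$$
Now
$$\xi_i'^2\le\pi_i+(1-2\pi_i)\xi_i', \tag{A.11}$$
and $(\pi_iN)^{-1}\le n^{-1/2}$. The right side above is therefore bounded, again by (C1). Hölder's inequality, applied to $X$ and $-X$, proves the claim.

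Let $0<|t|\le\tau$ and $\sigma=t^2N^{1/2}/m\le1/(9\Lambda)$. Then $|u_i|\le\sigma$ and $t^2\le N^{1/2}$. By (A.10), the real and imaginary parts of $\sigma^{-1}\sum_iu_i$ are admissible. Also,
$$\sigma^{-2}\sum_i|u_i|^2\le\sum_i\frac{\xi_i^2\xi_i'^2}{\pi_i^2N},$$
which is at most an admissible expression by (A.11) and (C4).

Hölder's inequality gives $Ee^{S/(9\Lambda\sigma)}\le C$. By convexity, $E(e^S-1)\le C\sigma$. Thus $E\,\mathcal E(F)\le C\tau N^{1/2}/m\le C/\tau$, and (1) gives the result. ∎

**Proof of Theorem 5.1.** For $|t|\le\tau$, put $\sigma=t^2N/(cm)\le(\log N)/8$. Then $|u_i|\le\sigma/N\le1/2$, $S\le2\sigma$ and $t^2\le\sigma$.

By (C5), the constant, linear and bilinear parts of (A.10) have $L^2$ norms at most $\sigma^2/N$, $C\sigma^{3/2}/N$ and $C\sigma N^{-1/2}$, respectively. Also, $\sum_i|u_i|^2\le\sigma^2/N$. Hence $ES\le C\sigma N^{-1/2}$, and
$$E(e^S-1)\le e^{2\sigma}ES\le C\sigma N^{-1/4}.$$
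Since $\sigma/t^2=\log N/(8\tau^2)$, (A.9) gives $E\,\mathcal E(F)\le C/\tau$. The result follows from (1). ∎

**Proof of Theorem 5.2.** *The design.* Label the units by the vectors of $\mathbb F_2^k$, where $N=2^k$. Draw $r\ne0$ and $e\in\mathbb F_2$ uniformly, and sample $\{i:r\cdot i=e\}$. The affine group preserves this design and is transitive on triples of distinct units. The inclusion probabilities up to order three are therefore those of SRS.

Let $H$ be the symmetric orthogonal matrix with entries $H_{ri}=N^{-1/2}(-1)^{r\cdot i}$. Then $T=2^{-1/2}(-1)^e(Hx)_r$. Parseval's identity gives (C5) with $\Lambda=1$. In particular, $\varphi$ is real and 1-Lipschitz.

*The priors.* Fix an even Schwartz probability density $p$ whose Fourier transform is supported in $[-1,1]$. A normalized square of a suitable band-limited function will do. Choose $a\ge6$ with $(a/2-2)^2\ge8A$, and define the probability densities
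$$p_\pm(z)=p(z)(1\pm\cos az).$$
Their characteristic functions $\psi_\pm$ agree on $[-1,1]$, have opposite signs within distance 1 of $a$ and of $-a$, and vanish elsewhere. Hence $\psi_\pm(a)=\pm1/2$, and
$$\psi_+(s+t)\psi_+(s-t)=\psi_-(s+t)\psi_-(s-t)\quad\text{for all }s\text{ and all }|t|\le a/2-1. \tag{A.12}$$

Let $z\in\mathbb R^N$ have independent coordinates with density $p_\pm$. Let $g$ be an independent standard normal vector, and put $w=Hz+g$. Let $x_i$ be $w_i/B$ truncated to $[-1,1]$, where $B$ is a large constant.

*Separation.* The coordinates of $Hw=z+Hg$ are independent and identically distributed. The average of $\cos\{a(Hw)_r\}$ over $r\neq0$ therefore tends in probability to $\pm e^{-a^2/2}/2$. The $w_i$ have bounded fourth moments, so
$$N^{-1}E\|Hw-BHx\|^2=N^{-1}E\|w-Bx\|^2\le C/B^2 .$$
Choose $B$ large, depending only on $a$. For large $N$, with prior probability at least $0.9$,
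$$\pm\varphi(2^{1/2}aB)\ge e^{-a^2/2}/4 .$$
By the Lipschitz property and the Fourier formula for $d$, these two classes of populations are separated by some $\kappa>0$ depending only on $A$.

*Indistinguishability.* Condition on $(r,e)$. We may suppose that the statistician sees $w_i$ in place of $x_i$, and selects exactly $m=\lfloor AN/\log N\rfloor$ distinct units outside the sample.

Group the coordinates of $z$ into the $N/2$ pairs $(\zeta,\zeta')=(z_j,(-1)^ez_{j+r})$. By symmetry, each pair consists of two independent draws from $p_\pm$. It contributes $H_{ij}(\zeta+\zeta')$ to $w_i$ if unit $i$ is in the sample, and $H_{ij}(\zeta-\zeta')$ otherwise.

Change the prior from $+$ to $-$ one pair at a time. At each change, reveal all the other pairs, the sum $\zeta+\zeta'$, and the $g_i$ in the sample. Whichever further unit is selected, it provides, up to a known sign and shift, a new observation from the normal law with mean $N^{-1/2}(\zeta-\zeta')$ and variance 1. By sufficiency, the change in total variation is at most the distance between the two laws of
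$$(\zeta+\zeta',\ \zeta-\zeta'+\varsigma Z),\qquad\varsigma^2=N/m\ge A^{-1}\log N,$$
where $Z$ is standard normal.

Let $f$ be the difference of the two densities of $(\zeta+\zeta',\zeta-\zeta')$. By (A.12), its Fourier transform in the second variable vanishes for $|t|\le a/2-1$. Choose a smooth function $\theta$ that is 0 for $|t|\le a/2-2$ and 1 for $|t|\ge a/2-1$. Convolving $f$ in that variable with the density of $\varsigma Z$ is then the same as convolving it with the function whose Fourier transform is $\theta(t)e^{-\varsigma^2t^2/2}$.

By the Cauchy–Schwarz and Plancherel inequalities, the $L^1$ norm of this function is bounded by a constant times the sum of the $L^2$ norms of its transform and of the transform's derivative. For $\varsigma\ge1$, it is therefore at most
$$C\exp\{-\varsigma^2(a/2-2)^2/4\}\le CN^{-2}.$$
Since $\|f\|_1\le2$, summing over the pairs gives $\Delta\le C/N$. Applying (A.8) with $\beta=0.1$ completes the proof. ∎

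## References

Aaronson, S. and Ambainis, A. (2018). Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.* 47.

Berger, Y. G. (1998). Rate of convergence to normal distribution for the Horvitz–Thompson estimator. *J. Statist. Plann. Inference* 67.

Bickel, P. J. and Freedman, D. A. (1984). Asymptotic normality and the bootstrap in stratified sampling. *Ann. Statist.* 12.

Booth, J. G., Butler, R. W. and Hall, P. (1994). Bootstrap methods for finite populations. *J. Amer. Statist. Assoc.* 89.

Brändén, P. and Jonasson, J. (2012). Negative dependence in sampling. *Scand. J. Stat.* 39.

Chauvet, G. and Tillé, Y. (2006). A fast algorithm for balanced sampling. *Comput. Statist.* 21.

Chen, J. (2026). Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.

Conti, P. L., Marella, D., Mecatti, F. and Andreis, F. (2020). A unified principled framework for resampling based on pseudo-populations: asymptotic theory. *Bernoulli* 26.

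Davezies, L., Hollard, G. and Vergara Merino, P. (2024). Revisiting randomization with the cube method. arXiv:2407.13613.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* 7.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28.

Fuller, W. A. (2009). Some design properties of a rejective sampling procedure. *Biometrika* 96.

Goodman, L. A. (1949). On the estimation of the number of classes in a population. *Ann. Math. Statist.* 20.

Grafström, A., Lundström, N. L. P. and Schelin, L. (2012). Spatially balanced sampling through the pivotal method. *Biometrics* 68.

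Greene, J. T. and Dasgupta, T. (2026). Variance estimation under local pivotal methods. arXiv:2610.05464.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

Jiang, H., Lee, Y. T. and Vempala, S. S. (2020). A generalized central limit conjecture for convex bodies. In *Geometric Aspects of Functional Analysis*. Springer.

Rao, J. N. K. and Wu, C. F. J. (1988). Resampling inference with complex survey data. *J. Amer. Statist. Assoc.* 83.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. AISTATS*.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *Proc. STOC*.

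Wang, Z., Kim, J. K. and Peng, L. (2019). Bootstrap inference for the finite population total under complex sampling designs. arXiv preprint.

Zinger, A. (1980). Variance estimation in partially systematic sampling. *J. Amer. Statist. Assoc.* 75.
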